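# Dynamic Matrix Gains and the Worst-Case Cost of Adapting to Unmatched Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case overshoot of adaptive control for linearly parameterized, disturbance-free nonlinear systems with a parameter-dependent control Lyapunov function $V$. Suppose that the $p$ unknown parameters lie in a ball of radius $R$ and that $\log V$ has a concave modulus of continuity $\omega$ in the parameter. A smooth adaptation law with a dynamic matrix gain then regulates the state globally and keeps $V$ within a factor $\exp(p\,\omega(R/\sqrt p))$ of its nominal bound, up to an arbitrarily small offset. No deterministic causal controller can guarantee a smaller factor over all such time-varying systems. Regulation and an explicit transient bound also hold without the modulus condition. For infinitely many parameters in an ellipsoid, with $\log V$ Lipschitz in the parameter, regulation can be guaranteed if and only if the semi-axes are square summable. Finally, smooth controllers that cannot look up past regressors need about $p^2/4$ states in the worst case just to keep the state bounded. Our law has about $p^2/2$.

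## I. Introduction

When an uncertainty acts outside the range of the input matrix, the Lyapunov function used for design generally depends on the unknown parameters. Each correction of the estimate then moves the level sets of this function, and the state can grow as a result of learning. Classical designs avoid the problem through extra hypotheses. These include triangular structure or input-to-state stability [3], a control Lyapunov function for a modified system [4], and matching or growth conditions [5], [6].

Lopez and Slotine proposed to assume only a family of control Lyapunov functions, one for each model, and to absorb the effect of the moving estimate into the adaptation gain. They used a single gain in [2] and one gain per parameter in [1]. The main theorem of [1], recalled in the Appendix, gives regulation provided that the gains satisfy a differential inequality while staying above a positive floor. These two requirements can be incompatible, as Section IV shows.

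The closest unconditional result known to us is that of Karafyllis, Kontorinaki, and Krstic [8], which builds on [7]. For time-invariant systems, their event-triggered identifier changes the estimate at most $p$ times and gives $\mathcal{KL}$ estimates without excitation. Its update is discontinuous, and its transient bound is not claimed to be optimal. In discrete time, transients have been bounded through the motion of a model consistent with the data [9], and an exact minimax value is known for a scalar problem [10].

This work makes the regulation theorem of [1] unconditional and quantitatively sharp, using a different adaptation law. It has three contributions.

1. We give a law without switching that achieves global regulation with an explicit transient bound. The parameter set may be a ball, or any compact convex set on a neighborhood of which the Lyapunov family is valid (Theorem 1). Restarts remove the need for that neighborhood (Proposition 1). For a ball and a concave modulus of $\log V$, the overshoot factor is exactly the best that deterministic causal controllers can guarantee over time-varying systems (Theorem 2).
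2. We extend regulation to infinitely many parameters, where counting changes of the estimate is of no use. For ellipsoids and Lipschitz $\log V$ we find the exact threshold (Theorem 3).
3. Among smooth controllers that cannot look up past regressors, the order of our law is optimal up to a factor $2+o(1)$. For $p\ge7$, no such controller with $2p$ states, the number used in [1], works for all systems (Theorem 4).

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. The true parameter is $\theta$, a generic parameter is $\vartheta$, the estimate is $\hat\theta$, and $\tilde\theta=\hat\theta-\theta$. The $j$-fold composition of $\kappa$ is $\kappa^{\circ j}$. A *concave modulus* is a concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It may jump at $0$.

## II. Problem Formulation

Consider the system

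$$\dot x=f(x,t)-\Delta(x,t)^\top\theta+B(x,t)u,\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and a constant unknown $\theta\in\mathbb R^p$. The known functions $f,\Delta,B$ are continuous and locally Lipschitz in $x$. The state is measured exactly, its derivative is not measured, and the target is the origin.

**Assumption 1.** A compact convex set $\Theta\ni\theta$ is known. It has nonempty interior and diameter $D$.

The condition on the interior can always be arranged by passing to the affine hull.

## III. Main Results

### A. Overview

Our gain is a matrix whose eigenvalues decrease from $1$ toward $0$ and are pushed quickly through intermediate values. Its trace is therefore close to an integer at almost all times, and the estimate behaves like a step function with at most $p$ steps. The squared lengths of these steps have a bounded sum, which gives the overshoot bound. After proving this, we construct one family of planar systems that supplies all the lower bounds. The lemmas are proved in the Appendix.

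### B. Unmatched Control Lyapunov Functions

**Definition 1** (cf. [1], [2]). A smooth function $V_\vartheta(x,t)$ is an *unmatched control Lyapunov function* (uclf) on a set $\Theta^+\supseteq\Theta$ if, for all $x$, all $t\geq 0$, and all $\vartheta\in\Theta^+$,

$$\begin{gathered}\alpha_1(|x|)\le V_\vartheta\le\alpha_2(|x|),\qquad Q_\vartheta\ge\alpha_3(|x|),\\ a_\vartheta:=\partial_tV_\vartheta+\nabla_xV_\vartheta^\top\big(f-\Delta^\top\vartheta+Bu_\vartheta\big)\le-Q_\vartheta .\end{gathered}\tag{2}$$

Here $\alpha_i\in\mathcal K_\infty$, the function $Q_\vartheta(x,t)$ is $C^1$, and the feedback $u_\vartheta(x,t)$ is continuous and locally Lipschitz in $(x,\vartheta)$.

This is the notion used in [1], with the bounds on $V$ taken uniformly in time and with the feedback named. Remark 1 explains how to proceed if no such feedback is given.

We compare members of the family in two ways. There is always a nondecreasing $\kappa$, for example $\alpha_2\circ\alpha_1^{-1}$, such that

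$$V_{\vartheta'}\le\kappa(V_\vartheta)\qquad(\vartheta,\vartheta'\in\Theta^+).\tag{3}$$

For the sharp bound we assume, for a concave modulus $\omega$, that

$$V_{\vartheta'}\le e^{\omega(|\vartheta-\vartheta'|)}\,V_\vartheta\qquad(\vartheta,\vartheta'\in\Theta^+).\tag{4}$$

### C. A Dynamic Matrix Gain

We treat two cases together, each with a constant $K$.

* **Case A.** $\Theta^+=\Theta=\{|\vartheta|\le R\}$ and $K=0$. Ellipsoids reduce to this case by an affine change of parameters.
* **Case B.** $\Theta^+$ is the closed $\eta$-neighborhood of $\Theta$ for some $\eta>0$, and $K=p/(2\eta^2)$.

Let $S(\Gamma,b)$ be the mean of the probability density on $\Theta$ proportional to $\exp(-K|(I-\Gamma)\vartheta-b|^2)$. This function is smooth, and it vanishes in Case A. Put $L=D+2KD^3$ and $g=\Delta\nabla_xV_{\hat\theta}$.

Choose a smooth function $\ell(x,\hat\theta,t)$ such that

$$\ell\ge\max\Big\{1,\ |g|,\ \big|\nabla_\vartheta\big(\partial_tV_\vartheta+\nabla_xV_\vartheta^\top F+Q_\vartheta\big)\big|\Big\}\tag{5}$$

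for all $\vartheta\in\Theta^+$ and all vectors $F=f-\Delta^\top\theta'+Bu_{\hat\theta}$ with $\theta'\in\Theta$. Every continuous function has a smooth majorant, so (5) places no restriction on growth. Isolated jumps of $\ell$ in $t$ are also allowed.

For a constant $\delta>0$, set

$$k=\ell/\delta,\qquad w=\big(V_{\hat\theta}(x,t)-v\big)/\delta,\qquad V^0=V_{\hat\theta(0)}(x(0),0).$$

The controller is $u=u_{\hat\theta}(x,t)$ together with

$$\hat\theta=b+\Gamma S(\Gamma,b),\tag{6a}$$

$$\dot\psi=-k\psi+g/\delta,\qquad\psi(0)=0,\tag{6b}$$

$$\dot v=a_{\hat\theta}+\delta kw+(\nabla_\vartheta V_{\hat\theta}-\delta\psi)^\top\dot{\hat\theta},\qquad v(0)=V^0,\tag{6c}$$

$$\dot b=-k\Gamma\psi\big(w+\psi^\top(b-\hat\theta)\big)+k\Gamma b,\qquad b(0)=0,\tag{6d}$$

$$\dot\Gamma=-k\Gamma\psi\psi^\top\Gamma-k\Gamma(I-\Gamma),\qquad\Gamma(0)=I.\tag{6e}$$

The derivative $\dot{\hat\theta}$ in (6c) is given explicitly by (6a), (6d), and (6e). The law is as smooth as the data.

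Equations (6b) and (6c) combine regressor filtering [5] with Pomet and Praly's idea of estimating from the Lyapunov equation [6]. Equations (6d) and (6e) are a form of least squares with fading regularization. See [12] for that idea and [13] for a related continuous estimate of the excited subspace. What we need from the last term of (6e) is the following lemma, which requires no excitation.

**Lemma 1.** Let $k>0$ be piecewise continuous and $\psi$ continuous on $[0,T)$, and let $\Gamma$ solve (6e). Put $s=p-\operatorname{tr}\Gamma$ and $\rho=\operatorname{dist}(s,\mathbb Z)$.

1. $\Gamma(t)=G(s(t))$, where $G(r)$, $0\le r\le p$, is a nonincreasing path of symmetric matrices from $I$ to $0$. It satisfies $\operatorname{tr}G(r)=p-r$ and $\|G(r)-G(r')\|\le|r-r'|$.
2. $k\rho\le2\dot s$ and $\int_0^Tk|\Gamma\psi|\,dt\le2p$.
3. Suppose that $T=\infty$, $k\ge1/\delta$, $|\psi|\le1$, and $|\dot\psi|\le2k$. Then $s$ tends to an integer $s_\infty$. Each of $s_\infty-s(t)$, $|\Gamma\psi|(t)$, and $\int_t^\infty k|\Gamma\psi|$ is $O(e^{-t/(8\delta)})$.

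The map $S$ keeps the estimate in the set where (2) holds.

**Lemma 2.** For $0\preceq G\preceq I$, put $S_G=S(G,(I-G)\theta)$ and $\Pi(G)=\theta+G(S_G-\theta)$. Both maps are $L$-Lipschitz in $G$, and $S_G\in\Theta$. If $K>0$, then $|(I-G)(S_G-\theta)|^2\le p/(2K)$. In Cases A and B, $\Pi(G)\in\Theta^+$.

**Theorem 1.** Let (1) have a uclf as in Case A or B. Let $\varepsilon>0$ and $0<\delta\le\varepsilon/(8pL)$. For every $\theta\in\Theta$ and every $x(0)$, the solution of (1) and (6) exists for all $t\ge0$ and is bounded, $\hat\theta$ converges, and $x\to0$. Moreover:

(a) With $\kappa$ as in (3) and $\kappa_\varepsilon=\kappa+\varepsilon$,
$$V_\theta(x(t),t)\le\kappa_\varepsilon^{\circ p}(V^0+\varepsilon).$$

(b) In Case A, if (4) holds and $Q_\vartheta\ge\sigma V_\vartheta$ for some $\sigma\ge0$, then
$$V_\theta(x(t),t)\le\Lambda\big(e^{-\sigma t}V^0+(p+1)\varepsilon\big),\qquad\Lambda=\exp\big(p\,\omega(R/\sqrt p)\big).\tag{7}$$

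(c) If $Q_\vartheta\ge\sigma V_\vartheta$ with $0<\sigma<1/(8\delta)$, then $\alpha_1(|x(t)|)=O(e^{-\sigma t})$, with a constant that depends on the solution.

*Proof.* Let $[0,T)$ be the maximal interval of existence.

*Step 1: identities.* Since $|g|/\delta\le k$, equation (6b) gives $|\psi|\le1$ and $|\dot\psi|\le2k$. Along (1),
$$\tfrac d{dt}V_{\hat\theta}=a_{\hat\theta}+g^\top\tilde\theta+\nabla_\vartheta V_{\hat\theta}^\top\dot{\hat\theta}.$$
Subtracting (6c) gives
$$\dot w=-kw+g^\top\tilde\theta/\delta+\psi^\top\dot{\hat\theta}.\tag{8}$$
The function $\psi^\top\tilde\theta$ satisfies the same linear equation and also starts at zero. Hence $w=\psi^\top\tilde\theta$.

It follows that $\dot b=-k\Gamma\psi\psi^\top(b-\theta)+k\Gamma b$. The vector $\bar b=b-(I-\Gamma)\theta$ therefore satisfies $\dot{\bar b}=k\Gamma(I-\psi\psi^\top)\bar b$ with $\bar b(0)=0$, so it vanishes. By Lemmas 1 and 2,
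$$\hat\theta=\Pi(\Gamma)\in\Theta^+,\qquad|w|\le L|\Gamma\psi|\le L,\qquad|\dot{\hat\theta}|\le L\dot s.\tag{9}$$

*Step 2: a step function close to the estimate.* Define $\vartheta_j=\Pi(G(j))$ for $j=0,\dots,p$. Then $\vartheta_0=\hat\theta(0)$ and $\vartheta_p=\theta$. For $1\le j\le p$, let $t_j$ be the first time at which $s=j-\frac12$, or $T$ if there is none. Put $t_0=0$ and $t_{p+1}=T$. On $I_j=[t_j,t_{j+1}]\cap[0,T)$ we have $|s-j|=\rho$, and hence
$$|\hat\theta-\vartheta_j|\le L\rho.$$

*Step 3: decrease with a frozen parameter.* At a fixed time consider the function
$$\vartheta\mapsto\partial_tV_\vartheta+\nabla_xV_\vartheta^\top\dot x+Q_\vartheta,$$
where $\dot x$ is the actual velocity. It is $\ell$-Lipschitz on the convex set $\Theta^+$ by (5), and its value at $\hat\theta$ is at most $g^\top\tilde\theta$ by (2). Using (8), (9), and $\ell\rho=\delta k\rho\le2\delta\dot s$, we obtain on $I_j$
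$$\begin{aligned}\tfrac d{dt}V_{\vartheta_j}+Q_{\vartheta_j}&\le\delta\big(\dot w+kw-\psi^\top\dot{\hat\theta}\big)+\ell L\rho\\&\le\delta\dot w+\delta L\big(k|\Gamma\psi|+3\dot s\big).\end{aligned}\tag{10}$$
Write $W_j(t)=V_{\vartheta_j}(x(t),t)$. For $t'\le t$ in $I_j$, integration gives
$$W_j(t)+\int_{t'}^tQ_{\vartheta_j}\le W_j(t')+\mathcal E(t'),\tag{11}$$
where, by Lemma 1,
$$\mathcal E(t'):=2\delta\sup_{[t',T)}|w|+\delta L\int_{t'}^T\big(k|\Gamma\psi|+3\dot s\big)\le7pL\delta\le\varepsilon.$$

*Step 4: boundedness and convergence.* Induction with (3) and (11) gives $W_j\le\kappa_\varepsilon^{\circ j}(V^0+\varepsilon)$ on $I_j$. Applying (3) another $p-j$ times leads to $\vartheta_p=\theta$ and proves (a) on $[0,T)$. Thus $x$ is bounded. So are $\psi$, $\Gamma$, $b$, and $v=V_{\hat\theta}-\delta w$, and therefore $T=\infty$.

The estimate converges by (9), and $\mathcal E(t)=O(e^{-t/(8\delta)})$ by Lemma 1. Let $I_J$ be the unbounded interval. By (11), $\alpha_3(|x|)$ is integrable, so $W_J(t')\to0$ along some sequence $t'\to\infty$. Applying (11) from these times shows that $W_J\to0$. Hence $x\to0$.

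*Step 5: the rate.* Suppose that $Q_\vartheta\ge\sigma V_\vartheta$. Fix $t\in I_j$ and put $E(t')=W_j(t)-W_j(t')+\sigma\int_{t'}^tW_j$. Then $E(t')\le\mathcal E(t')$, and integration by parts gives
$$W_j(t)-e^{-\sigma(t-t_j)}W_j(t_j)=e^{-\sigma(t-t_j)}E(t_j)+\sigma\int_{t_j}^te^{-\sigma(t-t')}E(t')\,dt'.\tag{12}$$
For $j=J$, the decay of $\mathcal E$ proves (c). For every $j$, the right side is at most $\varepsilon$, since its weights sum to one.

*Step 6: the lengths of the steps.* In Case A, $\vartheta_j-\vartheta_{j-1}=D_j\theta$ with $D_j=G(j-1)-G(j)$. Each $D_j$ is positive semidefinite with trace one, so $D_j^2\preceq D_j$. Also $\sum_jD_j=I$. The lengths $r_j=|D_j\theta|$ therefore satisfy
$$\sum_{j=1}^pr_j^2\le|\theta|^2\le R^2.$$
The Jensen and Cauchy–Schwarz inequalities give $\sum_j\omega(r_j)\le p\,\omega(R/\sqrt p)$. Induction with (4) and (12) yields, on $I_j$,
$$W_j(t)\le\exp\Big(\sum_{i\le j}\omega(r_i)\Big)\big(e^{-\sigma t}V^0+(j+1)\varepsilon\big).$$
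Applying (4) along the remaining steps to $\vartheta_p=\theta$ proves (b). ∎

If $\log V$ is $\lambda$-Lipschitz in the parameter, then $\Lambda=e^{\lambda R\sqrt p}$. If one knows only that $V_{\vartheta'}\le CV_\vartheta$, then $\Lambda=C^p$. For time-invariant data, the controller can be taken time-invariant and its rate $k$ stays bounded.

*Remark 1.* The definition in [1] bounds an infimum over $u$, which need not be attained by a Lipschitz feedback. In that case replace the bound $-Q_\vartheta$ in (2) by $-Q_\vartheta+Le^{-t/\delta}$. The infimum condition becomes strict everywhere, so Sontag's formula [11] gives a locally Lipschitz feedback. This adds at most $\delta Le^{-t'/\delta}$ to $\mathcal E(t')$, and the constant $8$ in Theorem 1 leaves room for it.

*Remark 2.* The proof uses the exact model and the stated initialization. The term $k\Gamma b$ amplifies errors in unexcited directions, and we claim no robustness to noise. Unlike the $\mathcal{KL}$ estimates of [8], bounds (a) and (b) contain an offset.

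### D. Restarts: Removing the Margin

Case B uses (2) slightly outside $\Theta$. This can be avoided by restarting the law occasionally.

**Proposition 1.** Let (1) have a uclf on $\Theta^+=\Theta$, with $\Theta$ as in Assumption 1, and let $\varepsilon>0$. Replace (6a) by $\hat\theta=S(\Gamma,b)$. The law can be restarted at times at least one unit apart, with $(K,\delta)$ chosen from the state and time at the start of each run, so that $x\to0$ and
$$\alpha_1(|x(t)|)\le\bar V:=\kappa_\varepsilon^{\circ p}(V^0+\varepsilon).$$

*Proof.* The initial estimate is the centroid of $\Theta$ for every $K$, so $\bar V$ is independent of $K$. Given $c>0$, fix $T_1>1+(p+1)\bar V/\alpha_3(c)$. Let $\bar\ell$ bound $\ell$ for $\alpha_1(|x|)\le\bar V+1$, $\hat\theta\in\Theta$, and $t\le T_1$. Choose $\eta$, then $K=p/(2\eta^2)$, and then $\delta$, so that $\bar\ell\eta T_1+7pL\delta\le\varepsilon$.

Repeat Steps 1–3 with $S_G$ in place of $\Pi(G)$. Lemma 2 now gives $|w|\le L|\Gamma\psi|+\eta$, and still $|w|\le D\le L$. The only change in (10) is an additional term $\ell\eta$. Thus (11) holds with error at most $\varepsilon$ as long as $t\le T_1$ and $\alpha_1(|x|)\le\bar V+1$. The induction of Step 4 then gives $\alpha_1(|x|)\le\bar V$, so by continuity this bound holds on all of $[0,T_1]$.

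Summing (11) over the intervals gives $\int_0^{T_1}\alpha_3(|x|)\le(p+1)\bar V$. Hence $|x|\le c$ at some time in $[1,T_1]$, and we restart at the first such time. The bound for the next run, computed with $\alpha_2\circ\alpha_1^{-1}$, tends to zero with $c$ and the new tolerance. Choose these so that the bound for run $i$ is at most $\bar V/i$. ∎

### E. Optimality of the Overshoot

A *causal controller* is any deterministic rule that produces a locally integrable input from the past of $x$ and gives a unique closed-loop solution for each $\theta$. It may have unlimited memory and may know everything about the system except $\theta$.

We construct systems that operate in stages. In each stage the controller must guess a linear function of $\theta$, the true value is then revealed, and the state grows according to the error.

A *profile* is a smooth even function $H$ that is nondecreasing on $[0,\infty)$ and has $H(0)=0$. Fix $\sigma>0$ and times $0=\tau_0<\tau_1<\cdots$ that tend to infinity, with gaps at most one. Stage $i$ occupies $[\tau_{i-1},\tau_i]$. It has a vector $\phi_i$ with $|\phi_i|\le1$, a threshold $Y_i>0$, and a profile $H_i$. We require that $Y_i\to\infty$ and that the $H_i$ be uniformly bounded.

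Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $(-1,1)$. Put $\chi_i(y)=\chi(y/Y_i)$. Let $\mu_1,\mu_2,\mu_3$ increase smoothly from $0$ to $1$, with derivatives supported inside the first, second, and last third of the stage, respectively. In the coordinates $(y,z)=e^{\sigma(t-\tau_{i-1})/2}x$, the *test system* is

$$\dot y=\tfrac12\dot\mu_3\,H_i(z)\chi_i(y)\,y,\qquad\dot z=\dot\mu_1u-\dot\mu_2\,\chi_i(y)\,\phi_i^\top\theta.\tag{13}$$

The guess $c_i$ is the value of $z$ at the end of the first third. During that third the dynamics do not involve $\theta$.

**Lemma 3.** The test system is a smooth system of the form (1), locally Lipschitz in $x$ uniformly in $t$. It has a function $V$ and a smooth feedback with the following properties.

1. $V$ is a uclf on every bounded parameter set, with $Q=\sigma V$ and quadratic $\alpha_1,\alpha_2,\alpha_3$. Also $V_\vartheta(x,\tau_i)=|x|^2$ for all $i$.
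2. On stage $i$, $V_{\vartheta'}\le\exp(\omega_i(r)+4r/Y_i)V_\vartheta$, where $r=|\phi_i^\top(\vartheta-\vartheta')|$ and $\omega_i$ is the modulus of continuity of $H_i$.
3. If $x_1(\tau_{i-1})\ge Y_i$, then for every input
$$x_1(\tau_i)^2=\exp\big(H_i(c_i-\phi_i^\top\theta)-\sigma(\tau_i-\tau_{i-1})\big)\,x_1(\tau_{i-1})^2.\tag{14}$$

We also need profiles adapted to a concave modulus $\omega\not\equiv0$. Given $r>0$ and $0<\beta'<\beta$, there is a profile with

$$|H(z)-H(z')|\le\beta\omega(|z-z'|),\qquad\beta'\omega(r)\le H(r)\le\sup H\le\beta\omega(r).\tag{15}$$

To obtain one, mollify $\beta\omega(\min\{\max\{z,0\},r\})$ with a kernel supported in $[\iota,2\iota]$, for small $\iota>0$, and evaluate the result at $|z|$. It vanishes near zero and is therefore smooth. The bounds hold because $\omega$ is subadditive and continuous on $(0,\infty)$.

**Theorem 2.** Let $\Theta=\{|\vartheta|\le R\}$, let $\omega$ be a concave modulus, and let $\sigma>0$ and $1<\Lambda'<\Lambda$. There is a smooth time-varying system with $n=2$ and $m=1$ that satisfies the hypotheses of Theorem 1(b), with $V_\vartheta=|x|^2$ at $t=0$ and $t=p$, and has the following property. For every causal controller and every $x(0)=(y_0,0)$ with $y_0\ge1$, some $\theta\in\Theta$ gives
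$$|x(p)|^2\ge\Lambda'e^{-\sigma p}|x(0)|^2.$$
Thus the factor $\Lambda$ in (7) cannot be lowered, whatever constant offset is allowed.

*Proof.* Put $r=R/\sqrt p$. Take $H$ from (15) with $\beta'<\beta<1$ and $\Lambda^{\beta'}\ge\Lambda'$. Let $\tau_i=i$, and let $\mathbf e_i$ denote the coordinate vectors. For $i\le p$ and a small $\nu\in(0,1]$, set
$$\phi_i=\nu\mathbf e_i,\qquad H_i=H(\cdot/\nu),\qquad Y_i=e^{-\sigma p/2}.$$
For $i>p$, set $\phi_i=0$, $H_i=0$, and $Y_i=i$.

For parameters at distance $d\le2R$, the exponent in Lemma 3(2) is at most $\beta\omega(d)+4\nu e^{\sigma p/2}d$. Concavity gives $\omega(d)\ge d\,\omega(2R)/(2R)$. Hence (4) holds when $\nu$ is small.

The guess $c_i$ depends on $\theta$ only through $\theta_1,\dots,\theta_{i-1}$. We can therefore choose $\theta_i\in\{-r,r\}$ successively so that $|c_i/\nu-\theta_i|\ge r$. Then $|\theta|=R$. By induction, $x_1(i-1)\ge e^{-\sigma(i-1)/2}\ge Y_i$, so (14) applies in each of the first $p$ stages. It gives $x_1(p)^2\ge e^{pH(r)-\sigma p}y_0^2$, which proves the claim. ∎

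Revealing a vertex of a cube one coordinate at a time is the standard adversary in convex body chasing [15]. The test system converts its movement cost into growth of the state.

### F. Infinitely Many Parameters

Function-valued uncertainty has been treated in the matched case [16]. For the unmatched case, let $\theta$ be a square-summable sequence in the ellipsoid
$$\Theta=\Big\{\vartheta:\sum_i\vartheta_i^2/d_i^2\le1\Big\},$$
with bounded semi-axes $d_i>0$. This replaces Assumption 1. Now $\Delta(x,t)$ maps $\mathbb R^n$ into the sequence space, and Definition 1 is read with Fréchet derivatives. For some $\lambda>0$, assume that

$$|\nabla_\vartheta V_\vartheta|\le\lambda V_\vartheta\qquad(\vartheta\in\Theta).\tag{16}$$

Keep (6b) and (6c), with $\ell=1+|g|^2$, and replace the other equations by

$$\begin{aligned}\dot{\hat\theta}&=-k^2e^t\,\Gamma\psi w,&\hat\theta(0)&=0,\\ \dot\Gamma&=-k^2e^t\,\Gamma\psi\psi^\top\Gamma,&\Gamma(0)&=\operatorname{diag}(d_i^2).\end{aligned}\tag{17}$$

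**Theorem 3.** Let $R_*^2=\sum_id_i^2$.

(a) Suppose that $R_*<\infty$ and that (1) has a uclf on $\Theta$ satisfying (16). For all $\theta\in\Theta$, $x(0)$, and $\delta>0$, the infinite-dimensional law (17) gives a global solution with $x\to0$ and
$$V_{\hat\theta(t)}(x(t),t)+\int_0^tQ_{\hat\theta}\le e^{\lambda R_*}\big(V^0+(1+2R_*)\delta\big).$$

(b) Suppose that $R_*=\infty$. There is a smooth time-varying planar system with a uclf satisfying (16) such that, for every causal controller, some $\theta\in\Theta$ makes the solution from $x(0)=(1,0)$ unbounded.

*Proof.* (a) As in Step 1, $|\psi|\le1$, equation (8) holds, and $w=\psi^\top\tilde\theta$. Write $A=\operatorname{diag}(d_i)$ and $\theta=A\bar\theta$ with $|\bar\theta|\le1$. Put
$$G(t)=\Big(I+\int_0^tk^2e^{t'}A\psi\psi^\top A\,dt'\Big)^{-1}.$$
Differentiation and uniqueness give $\Gamma=AGA$ and $\tilde\theta=-AG\bar\theta$. Hence $\hat\theta=A(I-G)\bar\theta\in\Theta$ and $|w|\le|\tilde\theta|\le R_*$. Furthermore,
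$$\tfrac d{dt}\bar\theta^\top G\bar\theta=-k^2e^tw^2,\qquad\tfrac d{dt}\operatorname{tr}\Gamma=-k^2e^t|\Gamma\psi|^2.$$
Integrating and applying the Cauchy–Schwarz inequality gives
$$\int|\dot{\hat\theta}|\,dt\le R_*,\qquad\int k|w|\,dt\le1.$$
The function $\bar v=v+\delta R_*$ satisfies $\bar v\ge V_{\hat\theta}\ge0$. By (6c) and (16),
$$\dot{\bar v}\le-Q_{\hat\theta}+\lambda|\dot{\hat\theta}|\,\bar v+\delta\big(k|w|+|\dot{\hat\theta}|\big).$$
Gronwall's inequality now gives the stated bound. Since $\Theta$ is compact, the closed-loop vector field is bounded along the solution on every finite interval. The solution thus has a limit at any finite endpoint and can be continued.

The derivative of $\bar v$ is bounded above by an integrable function, so $\bar v$ converges. By (8), $|\dot w|\le2R_*k+|\dot{\hat\theta}|$. Both $w\dot w$ and $w$ are therefore integrable, which forces $w\to0$. Hence $V_{\hat\theta}=v+\delta w$ converges. Its limit is zero because $\alpha_3(|x|)$ is integrable.

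(b) Since $(d_i)$ is not square summable, there are $r_i>0$ with $\sum r_i^2/d_i^2\le1$ and $\sum r_i=\infty$. After scaling we may assume that $\lambda r_i\le1$. By (15), there are uniformly bounded profiles $\bar H_i$ with Lipschitz constant $\lambda/2$ and $\bar H_i(r_i)\ge\lambda r_i/3$. Take $\sigma=1$, $\nu=\min\{1,\lambda/8\}$, and
$$\tau_i-\tau_{i-1}=\lambda r_i/6,\quad\phi_i=\nu\mathbf e_i,\quad H_i=\bar H_i(\cdot/\nu),\quad Y_i=e^{\tau_{i-1}/2}.$$
Lemma 3 applies unchanged, because each stage involves only one coordinate of $\theta$. Its second part gives (16). Choose $\theta_i=\pm r_i$ against the guess $c_i$, as in Theorem 2. Then $\theta\in\Theta$, and induction with (14) gives $x_1(\tau_i)^2\ge e^{\tau_i}\to\infty$. ∎

The choice $d_i=i^{-1/2}$ shows that compactness and convexity of $\Theta$ do not suffice in infinite dimensions.

### G. Controller Order

The law (6) has $(p^2+5p+2)/2$ states. We now show that a quadratic number is needed even for boundedness.

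Fix a profile $H$ equal to $3$ outside $(-1,1)$. Consider the test systems with
$$\sigma=1,\qquad\tau_i=i,\qquad Y_i=e^{i-1},\qquad H_i=H(\cdot/\nu_i),$$
where each $\nu_i>0$ and each $\phi_i$ lies in the open unit ball $\mathbb B\subset\mathbb R^p$.

**Definition 2.** A *smooth online controller of order $q$* for this family has a state $\xi\in\mathbb R^q$, with $\xi(0)$ determined by $x(0)$. On stage $i$ it obeys
$$\dot\xi=F_{i,\nu_i}(\xi,x,\phi_i,t),\qquad u=U_{i,\nu_i}(\xi,x,\phi_i,t),$$
where $F_{i,\nu_i}$ and $U_{i,\nu_i}$ are smooth.

Such a controller knows the model and the uclf for the whole current stage. Earlier regressors must be remembered in its state. The law (6) has this form when $\ell$ is chosen stage by stage. So does the law of [1] with any smooth gain update that uses current signals.

**Lemma 4.** Let $\Omega$ be a nonempty open set of points $(\theta,\phi_1,\dots,\phi_N)\in(\mathbb R^p)^{N+1}$. Let $X_0\in\mathbb R^{\bar q}$ be constant, and let
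$$X_i=\Phi_i(X_{i-1},\phi_i,\phi_i^\top\theta)\in\mathbb R^{\bar q},$$
where each $\Phi_i$ is smooth on an open set. If $X_N$ determines $\theta$ on $\Omega$, then $\bar q\ge\lfloor(p+1)^2/4\rfloor$.

Quadratic memory bounds for linear learning are known when memory is counted in bits [17]–[19], and for continuous states that reproduce ridge regression exactly [20]. Following the subspace of known linear functionals is an idea from [17], and Grassmannians are used in [18]. Lemma 4 concerns real-valued states, any number of samples, and arbitrarily small open sets. The next proof needs all three features.

**Theorem 4.** Let Assumption 1 hold and let $q<\lfloor(p+1)^2/4\rfloor-1$. For every smooth online controller of order $q$, there are a system in the above family and a $\theta\in\Theta$ for which the closed-loop solution from $x(0)=(1,0)$ either escapes in finite time or satisfies $|x(i)|\ge e^i$ for all $i$.

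*Proof.* Suppose that no solution escapes. Call stage $i$ *lost* if $|c_i-\phi_i^\top\theta|>\nu_i$. If the first $i$ stages are lost, then $x_1(i)=e^i$ by (14).

We construct numbers $\nu_i$ and nonempty open sets $\Omega_i\subset\Theta\times\mathbb B^i$ on which the first $i$ stages are lost. Start with the interior of $\Theta$ as $\Omega_0$.

Suppose that $\Omega_i$ and $\nu_1,\dots,\nu_i$ are given. On $\Omega_i$, the values $x_1(j)$ for $j\le i$ are constant. By smooth dependence on initial conditions and parameters, the vectors $X_j=(\xi(j),x_2(j))\in\mathbb R^{q+1}$ obey a recursion as in Lemma 4. Hence two points of $\Omega_i$ have the same $X_i$ but different parameters $\theta\ne\theta'$.

Choose $\phi_{i+1}\in\mathbb B$ and $\nu_{i+1}>0$ with $|\phi_{i+1}^\top(\theta-\theta')|>2\nu_{i+1}$. The two points produce the same guess $c_{i+1}$, so at least one loses stage $i+1$. Losing is an open condition. We can therefore take for $\Omega_{i+1}$ a small ball around the losing point, extended by $\phi_{i+1}$, with closure contained in $\Omega_i\times\mathbb B$.

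The sets $\overline{\Omega_i}\times\overline{\mathbb B}\times\overline{\mathbb B}\times\cdots$ are nonempty, nested, and compact in the product topology. A common point gives a system and a parameter for which every stage is lost. ∎

The order $q=2p$ satisfies the hypothesis whenever $p\ge7$.

## IV. Example

We compare the two adaptation laws analytically on a system with one parameter. Let $\Theta=[-1,1]$, $\sigma=1$, and $\tau_i=i$. In the first stage take $\phi_1=\nu\in(0,1]$, $Y_1=1$, and $H_1=H(\cdot/\nu)$, with $H$ as in Section III-G. In later stages take $\phi_i=0$, $H_i=0$, and $Y_i=i$. Start from $x(0)=(y_0,0)$ with $y_0\ge1$.

Under the law of [1], the estimate is constant during the first third of the first stage, because $\Delta=0$ there. The guess $c_1$ is thus independent of $\theta$, however the gain is chosen. By (14), one of $\theta=\pm1$ gives
$$|x(1)|^2\ge e^2y_0^2.$$
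If the gain stayed above its floor $\underline\gamma_1$ and satisfied (18) on $[0,1]$, then (19) in the Appendix would give
$$|x(1)|^2\le y_0^2+\eta_1/(2\underline\gamma_1).$$
For any fixed design constants, these inequalities conflict once $y_0$ is large. In that case no admissible gain exists on $[0,1]$.

For the law (6), Lemma 3 gives (4) with $\omega(d)=3+8\nu$ for $d>0$. Theorem 1 then gives $x\to0$ from every initial state, and here
$$|x(1)|^2\le e^{2+8\nu}y_0^2+2e^{3+8\nu}\varepsilon.$$
As $\nu$ and $\varepsilon$ tend to zero, this approaches the unavoidable value $e^2y_0^2$.

## V. Conclusion

A dynamic matrix gain turns a uclf into a global adaptive regulator without growth or excitation conditions. For a ball of parameters and a concave modulus of $\log V$, it attains the optimal worst-case overshoot factor. Its order is within a factor of about two of the minimum for smooth online controllers. When $\log V$ is Lipschitz in the parameter, regulation extends to exactly those infinite-dimensional ellipsoids whose semi-axes are square summable. We leave open the exact minimal order, the optimal overshoot for time-invariant systems, and the effect of noise.

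## Appendix

*Proof of Lemma 1.* Let $\dot M=k(M+\psi\psi^\top)$ with $M(0)=0$. Then $M$ is positive semidefinite and nondecreasing, and $(I+M)^{-1}$ solves (6e). Hence $0\prec\Gamma\preceq I$ and $\Gamma$ is nonincreasing.

The norm of a positive semidefinite matrix is at most its trace, so $\|\Gamma(t)-\Gamma(t')\|\le|s(t)-s(t')|$. This defines $G$ on the range of $s$. Extend it by continuity to $\sup s$, and then linearly to $G(p)=0$. This proves part 1.

Every eigenvalue $\gamma$ of $\Gamma$ satisfies $\gamma(1-\gamma)\ge\frac12\operatorname{dist}(\gamma,\mathbb Z)$. Distance to $\mathbb Z$ is subadditive, so
$$\dot s=k|\Gamma\psi|^2+k\operatorname{tr}(\Gamma-\Gamma^2)\ge k\big(|\Gamma\psi|^2+\rho/2\big)\ge k|\Gamma\psi|\sqrt{2\rho}.$$
In particular $k\rho\le2\dot s$. Each set $\{s=j\}$ with $j\in\mathbb Z$ is an interval, in whose interior $\dot s=0$ and hence $\Gamma\psi=0$. Changing variables on the remaining times gives
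$$\int_0^Tk|\Gamma\psi|\,dt\le\int_0^p\frac{dr}{\sqrt{2\operatorname{dist}(r,\mathbb Z)}}=2p.$$
This proves part 2.

In part 3, $\rho$ is convergent and integrable, so $s_\infty$ is an integer. Eventually $\rho=s_\infty-s$, and then $\dot\rho\le-\rho/(2\delta)$. For such times the same change of variables gives $\int_t^\infty k|\Gamma\psi|\le\sqrt{2\rho(t)}$.

Finally, $|\frac d{dt}(\Gamma\psi)|\le4k$, so the derivative of $|\Gamma\psi|^2$ is bounded in absolute value by the integrable function $8k|\Gamma\psi|$. Thus $|\Gamma\psi|$ converges, and its limit is zero because it is integrable. It follows that $|\Gamma\psi|^2(t)\le8\sqrt{2\rho(t)}$ for large $t$. ∎

*Proof of Lemma 2.* With $b=(I-G)\theta$, the density is proportional to $e^{-KJ}$, where $J(\vartheta)=|(I-G)(\vartheta-\theta)|^2$. Its mean lies in $\Theta$ by convexity. Under a variation $dG$,
$$dS_G=-K\,\mathbb E\big[(\vartheta-S_G)\,dJ\big],\qquad|dJ|\le2D^2\|dG\|.$$
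Hence $S_G$ is $2KD^3$-Lipschitz and $\Pi$ is $L$-Lipschitz.

The next estimate is a quadratic analogue of the mean-energy bound used in simulated annealing [14]. The quantity
$$K^{p/2}\int_\Theta e^{-KJ}d\vartheta=\int_{\sqrt K(\Theta-\theta)}e^{-|(I-G)h|^2}dh$$
is nondecreasing in $K$, because $\Theta-\theta$ is convex and contains $0$. Its logarithmic derivative is $p/(2K)-\mathbb EJ$. Jensen's inequality therefore gives $J(S_G)\le\mathbb EJ\le p/(2K)$.

In Case B, $\Pi(G)=S_G-(I-G)(S_G-\theta)$ is thus within $\eta$ of $\Theta$. In Case A, $\Pi(G)=(I-G)\theta$ has norm at most $R$. ∎

*Proof of Lemma 3.* On stage $i$, let $P(y,h)$ be the square of the time-$h$ flow of the vector field $\frac12\chi_i(y)y$ starting at $y$. Then $P(y,0)=y^2$ and $0\le\partial_hP\le P$. Define
$$\zeta=z-(\mu_1-\mu_2)\chi_i(y)\phi_i^\top\vartheta,\qquad W=P\big(y,(\mu_1-\mu_3)H_i(\zeta)\big)+\zeta^2,$$
$$V_\vartheta=e^{-\sigma(t-\tau_{i-1})}W,\qquad u_\vartheta=\chi_i(y)\phi_i^\top\vartheta-\frac{H_i(\zeta)}{2\zeta}\,\partial_hP.$$
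Here $\partial_hP$ is evaluated at the same arguments as $P$. The quotient $H_i(\zeta)/\zeta$ is smooth. Multiply $u_\vartheta$ by a smooth function of time that equals one on the support of $\dot\mu_1$ and vanishes near the ends of the stage.

Near those ends, $\dot x=-\sigma x/2$ and $V_\vartheta=|x|^2$, so the stages join smoothly. On any bounded set of states, $\chi_i(y)=0$ for all but finitely many $i$. This gives the uniform Lipschitz property. The quadratic bounds follow from
$$y^2+\zeta^2\le W\le e^{\sup H_i}(y^2+\zeta^2),\qquad|\zeta-z|\le2|\vartheta||y|/Y_i.$$

To prove $a_\vartheta\le-\sigma V_\vartheta$, we check that $\dot W\le0$ when $\theta=\vartheta$ and $u=u_\vartheta$.

* In the first third, $y$ is constant and $\dot\zeta=-\dot\mu_1H_i(\zeta)\partial_hP/(2\zeta)$. Hence
$$\dot W=-\mu_1\dot\mu_1\,\frac{H_i(\zeta)H_i'(\zeta)}{2\zeta}\,(\partial_hP)^2\le0.$$
* In the second third, $y$ and $\zeta$ are constant, and so is $W$.
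* In the last third, $\zeta=z$ is constant and $y$ has followed the flow for time $\mu_3H_i(z)$. By the flow property, $P(y,(1-\mu_3)H_i(z))$ is constant.

This proves part 1. For part 2, replacing $\vartheta$ by $\vartheta'$ changes $\zeta$ by at most
$$\chi_i(y)r\le\min\{r,\ 2r\sqrt W/Y_i\}.$$
The first bound shows that $P$ grows by at most the factor $e^{\omega_i(r)}$. The second bound and the triangle inequality for the vector $(\sqrt P,\zeta)$ then show that $W$ grows by at most the factor $e^{\omega_i(r)}(1+2r/Y_i)^2$.

For part 3, $y$ is nondecreasing, so $\chi_i(y)=1$ throughout the stage. After the second third, $z=c_i-\phi_i^\top\theta$. The last third multiplies $y^2$ by $e^{H_i(z)}$, which gives (14). ∎

*Proof of Lemma 4.* Write $\partial_\phi$ for the derivative with respect to all the $\phi_i$. By lower semicontinuity of rank, we may shrink $\Omega$ to a product of balls on which every $dX_i$ and every $\partial_\phi X_i$ has constant rank. At each point define
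$$\mathcal N_i=\{h\in\mathbb R^p:\ h^\top d\theta\text{ lies in the row space of }dX_i\}.$$
Its dimension is the constant
$$n_i=\operatorname{rank}dX_i-\operatorname{rank}\partial_\phi X_i.$$
Thus $\mathcal N_i$ has a smooth basis matrix $E_i$ that depends only on $(\theta,\phi_1,\dots,\phi_i)$.

We have $n_0=0$. We also have $n_N=p$, because $\theta$ is constant on the fibers of $X_N$, whose tangent spaces are $\ker dX_N$.

If $h\in\mathcal N_i$, the chain rule expresses $h^\top d\theta$ as a combination of $dX_{i-1}$, $\phi_i^\top d\theta$, and $d\phi_i$. The coefficient of $d\phi_i$ must vanish, since $X_{i-1}$ does not depend on $\phi_i$. Hence
$$\mathcal N_i\subseteq\mathcal N_{i-1}+\mathbb R\phi_i.$$
Let $r=\lfloor(p+1)/2\rfloor$. There is then an index $j$ with $n_j=r$ and $n_i<r$ for all $i<j$.

Call a point *$i$-regular* if there is a constant $(p-r)\times p$ matrix $C$ such that, at that point, $CE_i=0$ and $\partial_\phi(CE_i)$ maps onto $\mathbb R^{(p-r)\times n_i}$. We claim that $i$-regular points are dense for every $i\le j$. This is trivial for $i=0$.

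For the induction step, take an $(i-1)$-regular point. This property does not involve $\phi_i$, so we may assume that $\phi_i\notin\mathcal N_{i-1}$. In the vector space $\{C:CE_{i-1}=0\}$, the matrices with the required surjectivity form the set where some minor is nonzero. This set is nonempty and hence dense.

Since $n_{i-1}+1\le r$, some $(p-r)\times p$ matrix $C_0$ of full rank annihilates both $E_{i-1}$ and $\phi_i$. Choose $C$ in the dense set close to $C_0$, and replace $\phi_i$ by its orthogonal projection onto $\ker C$. This moves the point arbitrarily little and keeps $\phi_i\notin\mathcal N_{i-1}$.

At the new point, $C[E_{i-1}\ \ \phi_i]=0$. The $\phi$-derivative of this matrix is surjective, because $E_{i-1}$ does not depend on $\phi_i$ and $C$ has full rank. Nearby, $E_i=[E_{i-1}\ \ \phi_i]Z$ with $Z$ smooth and of full column rank. At the new point, therefore, $CE_i=0$ and
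$$\partial_\phi(CE_i)=\partial_\phi\big(C[E_{i-1}\ \ \phi_i]\big)Z$$
is surjective. This proves the claim.

Now fix a $j$-regular point. The map $(X_j,\theta)$ has constant rank. Locally, the range of its differential is the tangent space of its image manifold, so this range is constant along each local fiber. The range determines $\mathcal N_j$, which is the orthogonal complement of the vectors $h$ such that $(0,h)$ lies in the range. Hence $CE_j$ vanishes along the local fiber through our point. It follows that
$$\ker\partial_\phi X_j\subseteq\ker\partial_\phi(CE_j),$$
so $\operatorname{rank}\partial_\phi X_j\ge r(p-r)$. Therefore
$$\bar q\ge\operatorname{rank}dX_j\ge r+r(p-r)=\lfloor(p+1)^2/4\rfloor.\qquad∎$$

**Theorem 5** (cf. [1, Thm. 1]). Let (1) have a uclf, under the regularity assumptions of [1]. Apply $u=u_{\hat\theta}$ and $\dot{\hat\theta}=-\operatorname{diag}(\gamma_1,\dots,\gamma_p)\Delta\nabla_xV_{\hat\theta}$. Suppose that along the solution (2) holds at $\hat\theta$, that $\gamma_i\ge\underline\gamma_i>0$ and $\eta_i>\tilde\theta_i^2$ for constants $\underline\gamma_i,\eta_i$, and that
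$$\dot\gamma_i\le-\frac{2\gamma_i^2}{\eta_i-\tilde\theta_i^2}\,\frac{\partial V_{\hat\theta}}{\partial\hat\theta_i}\,\dot{\hat\theta}_i.\tag{18}$$
Then $x\to0$.

The proof in [1] shows that $V_{\hat\theta}+\sum_i(\tilde\theta_i^2-\eta_i)/(2\gamma_i)$ is nonincreasing. For as long as the hypotheses hold, this gives
$$V_{\hat\theta(t)}(x(t),t)\le V^0+\sum_i\eta_i/(2\underline\gamma_i).\tag{19}$$
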